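# Delayed Common Signals, Spurious Hawkes Networks, and Their Limiting Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** A latent signal that reaches several event streams with different delays makes them appear to excite one another. Jung and Lee (2026) computed this effect for two symmetric streams and exponential signal covariance. We study the network that appears among any number of streams. Its kernels are nonnegative for all delays and loadings if and only if the normalized signal covariance is the density of a symmetric Lévy process at an exponential time. Under proportional loadings, such signals have stable Hawkes counterparts in every dimension. We then let the number $d$ of streams grow and find the order at which the network approaches criticality. For exponential covariance and a delay density that is positive and continuous at zero, the eigenvalues of the spurious branching matrix converge to $1,\frac14,\frac17,\frac1{10},\ldots$, whatever the strength and persistence of the signal. The distance to criticality is asymptotic to an explicit multiple of $d^{-1/3}$, and eigenvector centrality concentrates on order $d^{2/3}$ streams with an Airy profile.

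## 1. Introduction

What network does a Hawkes analysis report when many streams merely receive the same news at different times? A large branching matrix is usually read through summaries, such as its eigenvalues, its most central nodes, and the share of events it classifies as endogenous. Interpreting these summaries requires knowing their values when there is no interaction at all.

Jung and Lee (2026, Corollary 3) provide the starting point. For two streams with equal rates and loadings, driven by a signal with exponential covariance, they calculate the best linear predictor and show that it defines a stable Hawkes process. They make no positivity claim for general multivariate responses. We determine which signals have this property, and we describe the resulting network when the streams are numerous.

### 1.1 Related literature

Second-order equivalence between a self-exciting process and a doubly stochastic process goes back to Hawkes (1971). Bacry and Muzy (2016) recover Hawkes kernels from the Wiener–Hopf equation, and Sinzger-D'Angelo et al. (2024) obtain Hawkes approximations to random environments by linear filtering. Petrillo (2026) studies equality of full laws and proves that a scalar Hawkes process with a continuous nonzero kernel is Cox exactly when the kernel is exponential. Our question starts from the Cox process and concerns its second-order counterpart.

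Filimonov and Sornette (2015) document apparent criticality in one dimension. Mastromatteo et al. (2015) study large Hawkes networks with prescribed interaction matrices, and Sornette (2026) shows that non-normality can separate amplification from the spectral radius. In our setting the matrix is produced entirely by confounding.

The representation of linear predictors through Markov processes, when the covariance is a Green function, is due to Dynkin (1980) and was developed statistically by Ylvisaker (1987). Eisenbaum and Kaspi (2006) give a related characterization of Green covariances. The sufficiency half of Theorem 1 applies the Dynkin–Ylvisaker idea to delayed counts. We also use the classical theory of total positivity (Schoenberg, 1951; Karlin, 1968; Gantmacher and Krein, 2002).

### 1.2 Contributions and proof strategy

First, Theorem 1 characterizes the signals whose projected kernels are always nonnegative. It extends the counterpart of Jung and Lee to every dimension, arbitrary delays and unequal rates, and to the largest possible class of covariances. Their symmetric pair already detects every signal outside this class. Theorem 2 singles out exponential covariance within the class by total nonnegativity of the branching matrix.

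Second, we describe apparent endogeneity. Compared with simultaneous responses, delays can only lower the spectral radius and can only raise the endogenous share of events (Proposition 1). With many streams these two measures approach one at different polynomial rates (Theorem 3).

Third, for exponential covariance, Theorem 4 gives the limit of every eigenvalue of fixed rank, the constant in the approach to criticality, and the limiting centrality profile. This is the main result.

The common device is to index observations by the age of the signal value that they reveal. The matrix prediction problem then becomes a scalar equation whose potential is the cumulative strength of the streams.

Section 2 makes this reduction. Section 3 treats fixed dimension, and Section 4 states the limit theorems. Their proofs are in Appendices A and B.

## 2. Model

Write $\widehat f(\omega)=\int e^{-i\omega u}f(u)\,du$, and let $D_x=\operatorname{diag}(x)$ for a vector $x$.

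**Assumption 1 (Delayed common signal).**

(i) The signal $Y$ is stationary, measurable and nonnegative. Its covariance function is $\sigma^2k$, where $\sigma^2>0$ and $k$ is continuous and integrable with $\int k=1$.

(ii) Given $Y$, the streams $N^1,\ldots,N^d$ are independent Poisson processes with intensities
$$\lambda^i_t=\mu_i+\beta_iY_{t-\delta_i},\qquad \mu_i\ge0,\quad\beta_i>0,\quad\delta_i\ge0.$$

There is no structural excitation. A *design* is a choice of $d$ and of the triples $(\mu_i,\beta_i,\delta_i)$. Put
$$\Lambda_i=\mathbb E\lambda_t^i,\qquad r_i=\frac{\sigma^2\beta_i^2}{\Lambda_i},\qquad R=\sum_i r_i,\qquad V(s)=\sum_j r_j1\{\delta_j\le s\}.$$
The strength $r_i$ is the signal-to-noise ratio used by Jung and Lee. The value $V(s)$ is the total strength of the streams that have already responded to the signal value of age $s$.

A design is *proportional* if $\beta_i/\Lambda_i$ does not depend on $i$. Every vector of positive strengths arises from a proportional design, for example one with $\mu=0$. *Exponential covariance* means $k(u)=\frac\kappa2e^{-\kappa|u|}$ for some $\kappa>0$.

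The covariance density and Bartlett spectrum of $N$ are
$$Q_{ij}(u)=\sigma^2\beta_i\beta_jk(u+\delta_j-\delta_i),\qquad S=D_\Lambda+\widehat Q.$$
Since $S$ is bounded above and below, the closed span of the centered past counts consists of the integrals of square-integrable functions.

**Definition 1 (Projected kernel).** The projected kernel is the unique $\Psi\in L^2(\mathbb R_+)$ for which
$$\Lambda+\int_{(-\infty,t)}\Psi(t-s)(dN_s-\Lambda\,ds)$$
is the best affine predictor of $\lambda_t$ from past counts. Equivalently,
$$Q(u)=\Psi(u)D_\Lambda+(\Psi*Q)(u)\qquad\text{for a.e. }u>0.\tag{1}$$
When $\Psi$ is integrable, $\bar\Psi=\int_0^\infty\Psi(u)\,du$ is the *spurious branching matrix*.

**Lemma 1 (Scalar reduction).** *For any bounded measurable $V\ge0$ and any $x\in\mathbb R$, the equation*
$$G(x,s)+\int G(x,z)V(z)k(s-z)\,dz=k(s-x)\tag{2}$$
*has a unique solution $G(x,\cdot)\in L^2(\mathbb R)$. This solution is $L^2$-continuous under bounded pointwise convergence of $V$. For the function $V$ of a design,*
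$$\Psi_{ij}(u)=\frac{\beta_i}{\beta_j}\,r_j\,G(\delta_i,\delta_j+u).\tag{3}$$

*Proof.* Convolution with $k$ is a bounded positive semidefinite operator $\mathcal K$ on $L^2$. Write $k_x=k(\cdot-x)$. Equation (2) is equivalent to
$$G(x,\cdot)=k_x-\mathcal KV^{1/2}f,\qquad (I+V^{1/2}\mathcal KV^{1/2})f=V^{1/2}k_x.$$
The operator on the left of the second equation has an inverse of norm at most one. Bounded pointwise convergence of $V$ gives strong convergence of these operators and hence of their inverses. Finally, substituting (3) into (1) and dividing by $\sigma^2\beta_i\beta_j$ gives (2) at $x=\delta_i$, $s=\delta_j+u$. ∎

It follows that
$$\bar\Psi=D_\beta PD_\beta^{-1},\qquad P_{ij}=r_j\int_{\delta_j}^\infty G(\delta_i,s)\,ds.\tag{4}$$

## 3. Spurious networks in fixed dimension

### 3.1 Admissible signals

**Definition 2 (Lévy type).** The signal is of *Lévy type* if $\widehat k=1/(1+\psi)$, where $\psi$ is the characteristic exponent of a symmetric Lévy process $X$. Equivalently, $k$ is the density of $X_\zeta-X_0$ for an independent unit exponential time $\zeta$.

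The process $X$ is auxiliary and moves on the axis of signal ages. For exponential covariance it is a Brownian motion. Write $\mathbb E_x$ for expectation given $X_0=x$, and set
$$J_t=\int_0^tV(X_u)\,du,\qquad h(x)=\mathbb E_xe^{-J_\zeta},\qquad h_i=h(\delta_i).\tag{5}$$

**Theorem 1 (Characterization and Hawkes counterpart).** *For a signal satisfying Assumption 1(i), the following are equivalent.*

*(a) The signal is of Lévy type.*

*(b) For every design, all entries of $\Psi$ are nonnegative a.e.*

*(c) For every design with $d=2$, $\mu_1=\mu_2$, $\beta_1=\beta_2$ and $0=\delta_1<\delta_2$, the kernel $\Psi_{21}$ is nonnegative a.e.*

*Under these conditions, $\Psi$ is integrable and $\bar\Psi$ has spectral radius below one. For every proportional design, the stationary Hawkes process with kernel $\Psi$ and baselines $\Lambda_ih_i>0$ has the same mean and Bartlett spectrum as $N$.*

*Proof.* Assume (a). The measure
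$$\mathbb E_x\int_0^\infty e^{-t-J_t}1\{X_t\in ds\}\,dt\tag{6}$$
has a density between $0$ and $k(s-x)$. The identity $1-e^{-J_t}=\int_0^tV(X_u)e^{-J_u}du$ and the Markov property show that this density solves (2). It therefore equals $G(x,\cdot)$, which proves (b) and integrability. Clearly (b) implies (c).

Integrating (2) over $s$ gives $h(x)+\int G(x,s)V(s)\,ds=1$. Hence
$$\sum_jP_{ij}=1-h_i<1,\tag{7}$$
and the spectral radius is below one. In a proportional design, (4) and (7) give $((I-\bar\Psi)\Lambda)_i=\Lambda_ih_i$.

Extend $\Psi$ by zero to $u<0$. By (1), $(I-\widehat\Psi)S-D_\Lambda$ is the transform of an integrable function that vanishes for $u>0$. The same is then true of $(I-\widehat\Psi)S(I-\widehat\Psi)^*-D_\Lambda$. This last transform is Hermitian, so the function also vanishes for $u<0$. Thus
$$(I-\widehat\Psi)S(I-\widehat\Psi)^*=D_\Lambda.\tag{8}$$
This is the spectral formula of Hawkes (1971), and the counterpart exists by the cluster construction of Hawkes and Oakes (1974).

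It remains to show that (c) implies (a). Fix the common strength $r>0$, move the origin of the age axis to $\delta_2$, and let $\delta_2\to\infty$. By Lemma 1, the solution $g=G(0,\cdot)$ of (2) with $V=r+r1_{[0,\infty)}$ is nonnegative. Let $g_-$ and $g_+$ be its restrictions to the negative and positive half-lines, and put
$$f_-=1+r\widehat g_-,\qquad f_+=1-r\widehat g_+,\qquad \widehat k_r=\frac{\widehat k}{1+r\widehat k}.$$
The transform of (2) is $\widehat g=\widehat k_rf_+$, or equivalently
$$f_-=(1+r\widehat k_r)f_+.$$
In particular $f_-\overline{f_+}-1$ is real. It is also the transform of a real function in $L^2+L^\infty$ that vanishes on $(0,\infty)$. That function must be even, so it is zero.

We obtain $f_-\overline{f_+}=1$ and therefore $1+r\widehat k_r=|f_-|^2$. With $\check g_-(s)=g_-(-s)$, this says that $\widehat k_r$ is the transform of
$$k_r=g_-+\check g_-+r\,g_-*\check g_-\ \ge0.$$
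Since $\widehat k_r$ is bounded and continuous, testing against Gaussians gives $\int k_r=\widehat k_r(0)=1/(1+r)$. Thus $\chi_r=(1+r)\widehat k_r$ is the characteristic function of a symmetric law.

As $r\to\infty$, the compound Poisson characteristic functions
$$\exp\{-r(1-\chi_r)\}=\exp\left\{-\frac{r(1-\widehat k)}{1+r\widehat k}\right\}$$
converge to $\exp(1-1/\widehat k)$, interpreted as zero where $\widehat k=0$. The limit is continuous at the origin. It is therefore the characteristic function of a symmetric infinitely divisible law, and in particular it has no zeros. This proves (a). ∎

**Corollary 1 (Reversible and smooth signals).** *Under Assumption 1(i), a signal whose covariance is a mixture of the functions $e^{-\kappa|u|}$ is of Lévy type. This includes functions of stationary reversible Markov processes. No mean-square differentiable signal is of Lévy type.*

*Proof.* For a mixture, $\widehat k$ is a Stieltjes function of $\omega^2$. The reciprocal of a nonzero Stieltjes function is a Bernstein function (Schilling et al., 2012, Theorem 7.3), so $\psi$ is the exponent of a subordinate Brownian motion. Reversibility gives a mixture by the spectral theorem. Finally, every Lévy exponent is $O(\omega^2)$ at infinity, which forces $\int\omega^2\widehat k(\omega)\,d\omega=\infty$. ∎

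Proportionality is needed only for the baselines, and there it cannot be dropped. With equal delays, $P=\rho\mathbf 1r^{\mathsf T}/R$, where $\rho=1-(1+R)^{-1/2}$ by Proposition 1 below. If the ratios $\Lambda_i/\beta_i$ differ and all intensities are multiplied by a large constant, the stream with the smallest ratio receives a negative baseline.

### 3.2 Two measures of endogeneity

From now on the signal is of Lévy type. All entries of $P$ are positive by (6). Let $\rho$ be its spectral radius, let $\pi$ be its left Perron probability vector, and define
$$\eta=\frac1R\sum_ir_ih_i.$$
In a proportional design, $P_{ij}$ is the fraction of type-$i$ events of the counterpart whose parent has type $j$. The number $\eta$ is the fraction of all events that are immigrants, and $\pi$ is eigenvector centrality weighted by activity. In one dimension $\eta=1-\rho$.

**Proposition 1 (Spectral radius and exogenous share).** *With $h_*=\max_ih_i$,*
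$$\eta\le(1+R)^{-1/2}\le1-\rho\le h_*.\tag{9}$$
*Equality holds throughout when all delays coincide. Moreover, with $H=R\eta$ and $\gamma=\rho/(1-\rho)$,*
$$\gamma\pi_i\le r_ih_i,\qquad 0\le H-\gamma\le\sum_ir_i\min\{h_i,\ h_*/\gamma\}.\tag{10}$$

*Proof.* Use the inner product $\langle x,y\rangle=\sum_ir_ix_iy_i$, for which the adjoint of $P$ is $P^\dagger=D_r^{-1}P^{\mathsf T}D_r$. At frequency zero, (8) becomes
$$(I-P)(I+\mathbf 1r^{\mathsf T})(I-P^\dagger)=I.\tag{11}$$
Hence $(I-P^\dagger)(I-P)=I-\mathbf 1r^{\mathsf T}/(1+R)$, and
$$\|(I-P)x\|^2=\|x\|^2-\frac{\langle\mathbf 1,x\rangle^2}{1+R}\ge\frac{\|x\|^2}{1+R}.$$
A right Perron vector gives the middle inequality in (9). Taking $x=\mathbf 1$ gives $\sum_ir_ih_i^2=R/(1+R)$, and Cauchy–Schwarz gives the first inequality. The last follows from $1-\rho=\sum_i\pi_ih_i$. If the delays coincide, then $\eta=h_*$.

Write $\mathbf h=(h_i)$. Equation (11) also gives $(I-P^\dagger)^{-1}=I-P+\mathbf hr^{\mathsf T}$. Apply this to $u=D_r^{-1}\pi$, which satisfies $P^\dagger u=\rho u$ and $r^{\mathsf T}u=1$. The result is
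$$\gamma u+Pu=\mathbf h.$$
Therefore $\gamma u_i\le h_i$ and $(Pu)_i\le\min\{h_i,h_*/\gamma\}$. Multiplying the last display by $r^{\mathsf T}$ completes the proof of (10). ∎

### 3.3 Total nonnegativity

A matrix or kernel is *totally nonnegative* if all its minors, taken with increasing arguments, are nonnegative.

**Theorem 2 (Exponential covariance).** *For a signal of Lévy type, $\bar\Psi$ is totally nonnegative for every design with $\delta_1<\cdots<\delta_d$ if and only if the covariance is exponential. In that case all eigenvalues of $\bar\Psi$ are real and lie in $[0,1)$.*

*Proof.* Under exponential covariance, (2) shows that $G$ is the Green function of $-\kappa^{-2}\partial^2+1+V$ on $\mathbb R$. Thus $G(x,s)=f(x\wedge s)g(x\vee s)$, with $f,g>0$ and $f/g$ increasing. Such kernels are totally nonnegative, as is $1\{s\ge y\}$, and composition preserves the property (Karlin, 1968). By (4), $\bar\Psi$ is totally nonnegative. A totally nonnegative matrix has real nonnegative eigenvalues (Gantmacher and Krein, 2002).

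Conversely, let all strengths equal $r$ and let $r\downarrow0$. By (6), $P_{ij}/r\to\bar k(\delta_i-\delta_j)$, where $\bar k$ is the distribution function of $k$. The kernel $\bar k(x-y)$ is therefore totally nonnegative. Its minors of order two show that $\bar k$ is log-concave, so $\bar k(x)\le Ce^{2\theta x}$ for some $\theta>0$. Hence $e^{-\theta x}\bar k(x)$ is integrable.

Schoenberg (1951) proved that if a function has finite positive integral and a totally nonnegative translation kernel, then its bilateral Laplace transform is the reciprocal of an entire function of Laguerre–Pólya class. After a real shift, there is a function $\Theta$ in this class such that
$$\Theta(z)\int e^{-zx}k(x)\,dx=z,\qquad|\operatorname{Re}z|<2\theta.$$
Since $k$ is even, $\Theta(z)/z$ is an even Laguerre–Pólya function, equal to one at zero. Its product representation gives
$$1+\psi(\omega)=e^{t_0\omega^2}\prod_{j\ge1}(1+t_j\omega^2),\qquad t_j\ge0.$$
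The left side is unbounded and is $O(\omega^2)$ at infinity. It must therefore equal $1+\omega^2/\kappa^2$ for some $\kappa>0$. ∎

## 4. Many streams

We now fix the signal and add streams.

**Assumption 2 (Large panel).** The pairs $(r_j,\delta_j)$, $j\ge1$, are independent and identically distributed, with $r_j$ in a compact subset of $(0,\infty)$. The function $F(s)=\mathbb E[r_11\{\delta_1\le s\}]$ is continuous, and
$$F(s)\sim bs^a\quad\text{as }s\downarrow0,\qquad a,b>0.$$

The $d$th design uses the first $d$ pairs, and its projection is computed with these pairs held fixed. For equal strengths and a delay density that is positive and continuous at zero, $a=1$. The notation $\asymp$ means that the ratio of the two sides stays between positive constants.

### 4.1 Apparent criticality and leadership

**Theorem 3 (Critical exponents).** *Suppose that Assumptions 1 and 2 hold and that the signal is of Lévy type, with $\psi(\omega)\asymp|\omega|^\alpha$ for $|\omega|\ge1$ and $1<\alpha\le2$. Let $\ell$ be a fixed positive multiple of $d^{-1/(a+\alpha)}$. Almost surely, as $d\to\infty$, the following hold.*

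*(i) The spectral radius and exogenous share satisfy*
$$1-\rho\asymp d^{-\alpha/(2a+2\alpha)},\qquad R\,\eta\,(1-\rho)\to1.$$

*(ii) We have $\sum_i|\pi_i-r_ih_i/H|\to0$. There is a constant $C$ such that, for all $L\ge1$,*
$$\limsup_{d\to\infty}\sum_{i:\,\delta_i>L\ell}\pi_i\le CL^{-\alpha/2}.$$

*(iii) For every $s_0>0$,*
$$\max_{i:\,\delta_i\ge s_0}\ \sum_j\left|P_{ij}-\frac{r_j1\{\delta_j\le\delta_i\}}{V(\delta_i)}\right|\to0.$$

The proof is in Appendix A. Finite mixtures of exponential covariances have $\alpha=2$, and smaller values of $\alpha$ describe rougher signals.

For $\alpha=2$ and $a=1$, the distance $1-\rho$ has order $d^{-1/3}$, while the exogenous share has order $d^{-2/3}$. With simultaneous responses both have order $d^{-1/2}$. By (ii), centrality concentrates on the fastest streams, whose number is of order $d^{\alpha/(a+\alpha)}$. By (iii), an event in a typical stream appears to have been triggered by a faster stream, chosen in proportion to strength.

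### 4.2 The limiting spectrum

For equal strengths and ordered delays, the matrix in Theorem 3(iii) is the Cesàro matrix $1\{j\le i\}/i$. This suggests the eigenvalues $1,\frac12,\frac13,\ldots$. The actual limits are different, because they are determined by the fastest streams, where that approximation fails.

Let $W$ be the bounded solution on $[0,\infty)$ of $W''=x^aW$ with $W'(0)=-1$, and put
$$m_a=(a+2)^{a/(a+2)}\,\Gamma\!\left(\frac{2a+2}{a+2}\right).$$

**Theorem 4 (Spectrum of the spurious network).** *Suppose that Assumptions 1 and 2 hold with exponential covariance. Let $\rho=\rho_0\ge\rho_1\ge\cdots$ be the eigenvalues of $\bar\Psi$, and put $\ell=(\kappa^2bd)^{-1/(a+2)}$. Almost surely, as $d\to\infty$, the following hold.*

*(i) For every fixed $n\ge0$,*
$$\rho_n\longrightarrow\frac{a}{a+n(a+2)}.$$

*(ii) We have $1-\rho\sim\kappa\ell/m_a$. The probability measure with mass $\pi_i$ at $\delta_i/\ell$ converges weakly to the law with density $ax^{a-1}W(x)/m_a$ on $(0,\infty)$.*

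*In particular, for $a=1$ the eigenvalues converge to $1,\frac14,\frac17,\frac1{10},\ldots$, the limiting centrality density is $3\operatorname{Ai}(x)$, and*
$$1-\rho\sim\frac1{\Gamma(4/3)}\left(\frac{\kappa}{3bd}\right)^{1/3}.$$

The proof is in Appendix B. The limits in (i) depend on the model only through $a$. Although the integrated covariance $S(0)$ is diagonal plus rank one, the limiting branching spectrum has infinitely many nonzero points. Several substantial branching eigenvalues therefore need not indicate several factors or several interacting communities.

**Remark 1 (Scope).** These results concern population projections. They do not give the sampling behavior of estimated eigenvalues or the target of a misspecified likelihood fit. Theorem 4 uses the differential equation associated with exponential covariance, and we make no claim about the subleading eigenvalues for other signals.

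## 5. Conclusion

The positivity found by Jung and Lee for two streams holds for all delayed designs exactly when the signal is of Lévy type. With many streams and proportional loadings, a single signal as in Theorem 3 produces a nearly critical Hawkes network with a small group of leaders and a hierarchy ordered by speed. Under exponential covariance, its eigenvalues have limits determined by one exponent of the delay distribution. These features arise without any interaction, so they provide a benchmark for the structural reading of large branching matrices.

## Appendix A. Proof of the critical exponents

This appendix proves Theorem 3. The positive constants $c$ and $C$ do not depend on $d$ and may change between lines.

**Sampling.** Almost surely, for every $\theta>0$,
$$\sup_{s\ge\theta\ell}\left|\frac{V(s)}{dF(s)}-1\right|\to0.\tag{12}$$
Indeed, $dF(\theta\ell)\ge c_\theta d^{\alpha/(a+\alpha)}$. Bernstein's inequality bounds the probability of a relative error above $\epsilon$ at one point $s$ by $2e^{-c_\epsilon dF(s)}$. Apply this at $O(\log d)$ points of $[\theta\ell,\infty]$, including the endpoints, at which successive values of $F$ have ratio at most $1+\epsilon$. Monotonicity and the Borel–Cantelli lemma give (12).

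We work on this event with $d$ large. In particular,
$$R\asymp d,\qquad V(s)\asymp ds^a\quad(\ell/2\le s\le2),\qquad V(\ell)\asymp\ell^{-\alpha}.\tag{13}$$

**Lemma 2 (Survival bounds).** *With $x^-=\max(-x,0)$,*
$$h(x)\le C(\ell+x^-)^{\alpha/2}\qquad(x\in\mathbb R),\tag{14}$$
$$h(s)\le\frac{Cs^{-\alpha/2}}{V(s/2)}\qquad(\ell\le s\le1).\tag{15}$$

*Proof.* Since $V$ is nondecreasing, $h$ is nonincreasing. Let $\zeta_q$ be an independent exponential time of rate $q$, and put $Z_q=X_{\zeta_q}-X_0$. Its characteristic function is $\chi=q/(q+\psi)$. The standard tail and concentration inequalities (Kallenberg, 2002, Lemma 5.1) give, for $q\ge1$ and $0<y\le1$,
$$\mathbb P(|Z_q|\ge y)\le y\int_0^{2/y}(1-\chi)\le\frac{Cy^{-\alpha}}q,\qquad \mathbb P(|Z_q|\le y)\le4y\int_0^{1/y}\chi\le Cyq^{1/\alpha}.\tag{16}$$

Let $h^q$ be the function in (5) for the potential $q1_{[0,\infty)}$. Proposition 1 with one stream gives $h^q(0)=(1+q)^{-1/2}$. By the Markov property,
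$$h^q(0)\ge e^{-(1+q)t}\,\mathbb E_0h^q(X_t)\qquad(t\ge0).$$
Averaging over $t$ with density $(1+q)e^{-(1+q)t}$ yields
$$h^q(0)\ge\tfrac12\mathbb E\,h^q(Z_{2+2q})\ge\tfrac12\mathbb P(Z_{2+2q}\le-y)\,h^q(-y).$$
Take $q=\theta y^{-\alpha}$ with $\ell\le y\le y_0$, where $\theta$ and $y_0$ are sufficiently small constants. By (16) and symmetry, the last probability is at least $1/4$. By (13), $V\ge q1_{[\ell,\infty)}$. Hence
$$h(\ell-y)\le h^q(-y)\le8\theta^{-1/2}y^{\alpha/2}.$$
For $y>y_0$ use $h\le1$. This proves (14).

For (15), put $q=V(s/2)$, and let $\tau$ be the first time that $X$, started at $s$, falls below $s/2$. Put $M=\sup_{t\le\zeta_q}(X_0-X_t)$. Since $V(X_t)\ge q$ before $\tau$, the strong Markov property gives
$$h(s)\le\frac1q+\mathbb E_s[e^{-q\tau}h(X_\tau)]\le\frac1q+\mathbb E\big[h(s-M);\,M\ge s/2\big].$$
On $\{M\ge s/2\}$, (14) and $h\le1$ bound $h(s-M)$ by $C\min(1,M)^{\alpha/2}$. Lévy's maximal inequality and (16) give $\mathbb P(M>y)\le\mathbb P(|Z_q|>y)\le Cy^{-\alpha}/q$ for $y\le1$. Integrating this tail bounds the expectation by $Cs^{-\alpha/2}/q$. ∎

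**Parts (i) and (ii).** By (13) and (15), for $\ell\le s\le1$,
$$\sum_{s<\delta_i\le2s}r_ih_i\le V(2s)h(s)\le Cs^{-\alpha/2},\qquad\sum_{\delta_i>1}r_ih_i\le Rh(1)\le C.$$
Summing over dyadic intervals gives
$$\sum_{\delta_i>L\ell}r_ih_i\le C(L\ell)^{-\alpha/2}\qquad(1\le L\le1/\ell).\tag{17}$$
Also $h_*\le C\ell^{\alpha/2}$ by (14). Proposition 1 now shows that
$$c\ell^{-\alpha/2}\le h_*^{-1}-1\le\gamma\le H\le V(\ell)h_*+C\ell^{-\alpha/2}\le C\ell^{-\alpha/2}.$$
Thus $1-\rho\asymp\ell^{\alpha/2}$.

Splitting the sum in (10) at $L\ell$ gives
$$H-\gamma\le V(L\ell)\frac{h_*}\gamma+C(L\ell)^{-\alpha/2}\le CL^a+C(L\ell)^{-\alpha/2}.$$
Divide by $H$, let $d\to\infty$, and then let $L\to\infty$. We obtain $\gamma/H\to1$, which completes (i). The first inequality in (10) implies
$$\sum_i|\pi_i-r_ih_i/H|\le2(1-\gamma/H).$$
Together with (17), this proves (ii).

**Part (iii).** Where $V(s)>0$, put $p_j(s)=r_j1\{\delta_j\le s\}/V(s)$. By (4) and (7),
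$$P_{ij}=\int p_j(s)\,\xi_i(ds),\qquad\xi_i(ds)=G(\delta_i,s)V(s)\,ds,$$
and $\xi_i$ has mass at most one. Fix $0<y<s_0/2$ and put $q=V(s_0/2)$, which tends to infinity. For $\delta_i\ge s_0$ and any $t>0$, (6) gives
$$\xi_i([\delta_i-y,\delta_i+y])\ge e^{-t}(1-e^{-qt})\,\mathbb P\Big(\sup_{u\le t}|X_u-X_0|\le y\Big).$$
Letting $d\to\infty$ and then $t\downarrow0$ shows that this mass tends to one, uniformly in $i$. For $|s-\delta_i|\le y$,
$$\sum_j|p_j(s)-p_j(\delta_i)|\le\frac{2|V(s)-V(\delta_i)|}q.$$
By (12) and uniform continuity of $F$, this bound tends to zero uniformly as $d\to\infty$ and then $y\downarrow0$. ∎

## Appendix B. Proof of the limiting spectrum

This appendix proves Theorem 4. Entrywise approximation does not control the eigenvalues of these non-normal matrices. We therefore realize them as operators on one weighted space and prove convergence in norm.

Almost surely the delays are distinct and positive, so Theorem 2 applies after relabeling. Put
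$$\varepsilon=\kappa\ell,\qquad U_d(x)=\varepsilon^2V(\ell x),\qquad U(x)=x^a.$$
By (12) and monotonicity, $U_d\to U$ locally uniformly on $[0,\infty)$.

Let $\mathcal E$ be the Banach space of complex Borel functions on $[0,\infty)$ with norm $\|f\|=\sup_xe^{-x}|f(x)|$. Define
$$(\mathcal A_dz)(x)=\frac1{1+U_d(x)}\int_{[0,x]}z\,dU_d.$$
Let $\mathcal B_df$ be the solution $z\in\mathcal E$, with $z'$ locally absolutely continuous, of
$$-z''+(\varepsilon^2+U_d)z=(1+U_d)f,\qquad z'(0)=\varepsilon z(0).\tag{18}$$
Define $\mathcal A$ and $\mathcal B$ in the same way, with $U$ in place of $U_d$ and with $\varepsilon=0$. Both $\mathcal A_d$ and $\mathcal A$ are contractions.

**Step 1: the operators $\mathcal B_d$ and $\mathcal B$ are well defined and uniformly bounded.** Choose $x_0$ with $U(x_0)>3$, and take $d$ large enough that $U_d(x_0)\ge3$. Set
$$\phi(x)=\begin{cases}x_0+1+(x_0^2-x^2)/2,&x\le x_0,\\(x_0+1)\cosh(x-x_0)-x_0\sinh(x-x_0),&x\ge x_0.\end{cases}$$
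Then $\phi$ is $C^1$, $\phi'(0)=0$, $\phi\asymp e^x$, and
$$-\phi''+U_d\phi\ge c(1+U_d)e^x.$$
For real $f$, solve (18) on $[0,n]$ with $z(n)=0$. The maximum principle gives $|z|\le c^{-1}\|f\|\phi$. A subsequential limit as $n\to\infty$ is a solution on $[0,\infty)$ with the same bound.

The homogeneous solution with $z(0)=1$ is nondecreasing and satisfies $z''\ge3z$ beyond $x_0$. It is therefore not in $\mathcal E$, which proves uniqueness. The same argument applies to $\mathcal B$.

**Step 2: $\mathcal A_d\mathcal B_d$ has the nonzero eigenvalues of $P$.** For $y\in\mathbb C^d$ and $z\in\mathcal E$, put
$$(\mathcal Iy)(x)=\frac{\varepsilon^2\sum_jr_jy_j1\{\delta_j\le\ell x\}}{1+U_d(x)},\qquad\mathcal Rz=\big(z(\delta_i/\ell)\big)_{i\le d}.$$
Then $\mathcal A_d=\mathcal I\mathcal R$. The function $w(s)=\sum_jr_jy_j\int_{\delta_j}^\infty G(s,s')\,ds'$ is the bounded solution on $\mathbb R$ of
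$$-\kappa^{-2}w''+(1+V)w=\sum_jr_jy_j1\{\delta_j\le s\}.$$
For $s<0$ it is a multiple of $e^{\kappa s}$, so $w'(0)=\kappa w(0)$. Hence $w(\ell\,\cdot)=\mathcal B_d\mathcal Iy$, and
$$P=(\mathcal R\mathcal B_d)\mathcal I,\qquad\mathcal A_d\mathcal B_d=\mathcal I(\mathcal R\mathcal B_d).$$
These two products have the same nonzero eigenvalues, with the same algebraic multiplicities.

**Step 3: $\|\mathcal A_d\mathcal B_d-\mathcal A\mathcal B\|\to0$.** For $x\ge L+1$, splitting the integral at $x-L$ gives
$$e^{-x}|\mathcal A_dz(x)|\le\|z\|\left(e^{-L}+1-\frac{U_d(x-L)}{U_d(x)}\right).\tag{19}$$
By (12), the ratio equals $(1+o(1))F(\ell x-\ell L)/F(\ell x)$, uniformly in $x\ge L+1$. Given $\epsilon>0$, choose $s_1>0$ such that this ratio of values of $F$ is at least $(1-\epsilon)(1-L/x)^a$ whenever $\ell x\le s_1$. For $\ell x\ge s_1$ it tends to one uniformly, by uniform continuity of $F$. Since $L$ is arbitrary,
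$$\lim_{x_1\to\infty}\ \limsup_{d\to\infty}\ \sup_{\|z\|\le1}\ \sup_{x\ge x_1}e^{-x}|\mathcal A_dz(x)|=0.$$
The same holds for $\mathcal A$. By Step 1, it now suffices to prove convergence on each interval $[0,x_1]$, uniformly over the unit ball.

Take any $f_d$ with $\|f_d\|\le1$, and put $w_d=\mathcal B_df_d-\mathcal Bf_d$. These functions are bounded in $\mathcal E$ and satisfy $w_d'(0)\to0$. Moreover,
$$-w_d''+Uw_d=(U-U_d-\varepsilon^2)\mathcal B_df_d+(U_d-U)f_d,$$
and the right side tends to zero locally uniformly. By the Arzelà–Ascoli theorem, $(w_d)$ is relatively compact in $C^1_{\rm loc}$. Every limit point solves the homogeneous problem in $\mathcal E$ and so vanishes. Hence $\mathcal A_dw_d\to0$ uniformly on $[0,x_1]$.

The functions $\mathcal Bf_d$ are bounded in $C^1[0,x_1]$. Integration by parts therefore gives $(\mathcal A_d-\mathcal A)\mathcal Bf_d\to0$ uniformly there. This completes Step 3.

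In particular, $\mathcal A\mathcal B$ is compact, as a norm limit of finite-rank operators. When compact operators converge in norm, their nonzero eigenvalues converge with algebraic multiplicity (Kato, 1976, Chapter IV, §3). By Theorem 2, every nonzero eigenvalue of $\mathcal A\mathcal B$ is thus real and positive.

**Step 4: the spectrum of $\mathcal A\mathcal B$.** Let $\nu>0$. The maps $z=\mathcal Bf$ and $f=\nu\mathcal Az$ identify the eigenfunctions for the eigenvalue $1/\nu$ with the nonzero solutions $z\in\mathcal E$ of
$$-z''+x^az=\nu\int_0^xz\,dU,\qquad z'(0)=0.\tag{20}$$
Integrating twice turns (20) into a Volterra equation, so a solution is determined by $z(0)$. Put $t_n=n(a+2)$ and $\nu_n=1+t_n/a$. The solution with $z(0)=1$ is
$$z_\nu(x)=\sum_{n\ge0}c_n(\nu)x^{t_n},\qquad c_n(\nu)=\prod_{j=0}^{n-1}\frac{1-\nu/\nu_j}{t_{j+1}(t_{j+1}-1)}.\tag{21}$$
If $\nu=\nu_n$ for some $n$, the series terminates and $z_\nu\in\mathcal E$.

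Otherwise the coefficients are eventually of one sign, and $|c_n(\nu)|\ge c\,\theta^{2n}/(2n)!$ for some $c,\theta>0$. Up to a term of polynomial growth, $|z_\nu(x)|$ is then at least $c\cosh(\theta x^{1+a/2})$. Since $a>0$, we have $z_\nu\notin\mathcal E$. The nonzero eigenvalues are therefore exactly the numbers $1/\nu_n$, each with a one-dimensional eigenspace.

It remains to exclude Jordan chains. Suppose that $\nu=\nu_n$ and $\mathcal A\mathcal Bf_1=f_1/\nu+f$, where $f=\nu\mathcal Az_\nu$. Then $\tilde z=\mathcal Bf_1\in\mathcal E$ solves
$$-\tilde z''+x^a\tilde z=\nu\int_0^x\tilde z\,dU-\nu^2\int_0^xz_\nu\,dU,\qquad\tilde z'(0)=0.$$
By uniqueness for the Volterra equation, $\tilde z=-\nu^2\partial_\nu z_\nu+\tilde z(0)z_\nu$. For $m>n$, the coefficient $c_m$ has a simple zero at $\nu_n$. The derivatives $c_m'(\nu_n)$ are thus nonzero, of one sign, and satisfy a lower bound of the same form as above. Hence $\tilde z\notin\mathcal E$, a contradiction.

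All the eigenvalues $1/\nu_n$ are algebraically simple. Steps 2 and 3 now prove part (i).

**Step 5: the Perron root and centrality.** The function $h$ is the bounded solution of $-\kappa^{-2}h''+(1+V)h=1$. For $s<0$, $1-h(s)$ is a multiple of $e^{\kappa s}$. Hence $W_d(x)=h(\ell x)/\varepsilon$ satisfies
$$-W_d''+(\varepsilon^2+U_d)W_d=\varepsilon,\qquad W_d'(0)=-1+\varepsilon W_d(0).$$
By (14), these functions are uniformly bounded on $[0,\infty)$. Compactness and uniqueness, as in Step 3, give $W_d\to W$ locally uniformly. By (17), $\int_{(L,\infty)}W_d\,dU_d\le C/L$ for fixed $L\ge1$ and large $d$. The finite measures $W_d\,dU_d$ therefore converge weakly to $W\,dU$, and
$$\varepsilon H=\int W_d\,dU_d\longrightarrow\int_0^\infty W\,dU.$$
By Theorem 3(i) and (ii), part (ii) follows once this integral is shown to equal $m_a$.

Put $p=1/(a+2)$ and $w=2p\,x^{1/(2p)}$. The function $W$ is a multiple of $w^pK_p(w)$, where $K_p$ is the modified Bessel function of the second kind. The normalization $W'(0)=-1$ gives
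$$-W'(x)=\frac{2^p}{\Gamma(1-p)}\,w^{1-p}K_{1-p}(w),\qquad x^a\,dx=\Big(\frac w{2p}\Big)^{1-2p}dw.$$
We use the standard integral
$$\int_0^\infty w^{s-1}K_q(w)\,dw=2^{s-2}\,\Gamma\Big(\frac{s-q}2\Big)\Gamma\Big(\frac{s+q}2\Big),\qquad s>q\ge0,$$
with $s=3-3p$ and $q=1-p$. After integration by parts,
$$\int_0^\infty W\,dU=\int_0^\infty(-W')\,x^a\,dx=p^{2p-1}\Gamma(2-2p)=m_a.$$
For $a=1$, $W$ is a multiple of $\operatorname{Ai}$, whose integral over $(0,\infty)$ is $1/3$, and $m_1=3^{1/3}\Gamma(4/3)$. ∎
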